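# Timed Reachability Curves of Approximately Bisimilar Continuous-Time Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the pairs of timed reachability curves that belong to some pair of $(\varepsilon,\delta)$-bisimilar finite continuous-time Markov chains. For $\varepsilon>0$ every pair does. For $\varepsilon=0$ we give an explicit necessary and sufficient criterion. We also show that any finitely many curves with the same limit and the same order at zero arise exactly from one embedded chain by changing exit rates only, with all pairwise tolerances arbitrarily close to the time-stretch distances of the curves. The analogous statement for two observed time spans is false.

## 1 Introduction

Many requirements on a continuous-time Markov chain (CTMC) concern the probability $F(t)$ of reaching a goal by time $t$. We call $F$ the *curve* of the chain. A curve has many models, and these can have quite different state spaces and transition probabilities.

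Spork, Baier, Katoen, Klüppelholz and Piribauer [12] introduced $(\varepsilon,\delta)$-bisimulation to study how curves react to perturbations. Related states may differ by $\varepsilon$ in their transition probabilities and by a factor $e^\delta$ in their exit rates. Their results lead from models to curves: bisimilar chains have close curves.

We ask about the opposite direction. *Given two curves, do they have $(\varepsilon,\delta)$-bisimilar models?* For $\varepsilon=0$, this asks whether an observed difference in timing can be explained by errors in the exit rates alone, and how large these errors must be.

**Example 1.** In $\mathcal M_1$, the initial state has exit rate $1$ and leads to the goal $g$. In $\mathcal M_2$, the initial state has exit rate $2$ and moves to $g,s_1,s_2$ with probabilities $\frac12,\frac14,\frac14$. Both $s_1$ and $s_2$ lead to $g$, with exit rates $1$ and $2$. The curves are
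$$F_1(t)=1-e^{-t},\qquad F_2(t)=1-\tfrac12e^{-t}-\tfrac12(1+t)e^{-2t}.$$
The chains are not $(0,\delta)$-bisimilar for any $\delta$. However, lowering the rate of $s_2$ to $1$ turns $\mathcal M_2$ into another model of $F_1$. So the curves have $(0,\ln2)$-bisimilar models.

Larger models do much better. By our results, $(0,\delta)$-bisimilar models exist iff
$$\delta>\ln\max_{t>0}\frac{-\ln(1-F_2(t))}{t}\approx0.163,$$
and their size must grow without bound as $\delta$ approaches this value.

For $(0,\delta)$-bisimilar chains, neither curve can overtake the other one accelerated by $e^\delta$. Our main finding is that this obvious obstruction is almost the only one. The difficulty is that the models must be finite and must reproduce both curves exactly.

**Main Contributions.**

- We determine, for all $\varepsilon$ and $\delta$, which pairs of curves have $(\varepsilon,\delta)$-bisimilar models. For $\varepsilon=0<\delta$, the functions $F_2(e^\delta t)-F_1(t)$ and $F_1(e^\delta t)-F_2(t)$ must be nonnegative multiples of phase-type densities. Together with one boundary condition, this is also sufficient (Section 3).
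- We show that the infimum of the possible rate tolerances is the time-stretch distance of the curves. For finitely many curves with equal limits and equal orders at zero, one embedded chain comes arbitrarily close to all pairwise optima at once (Section 4).
- We show that this fails when two consecutive time spans are observed. Arbitrarily close behaviors may then have no $(0,\delta)$-bisimilar models for any $\delta$ (Section 5).

In all of these results, both models may be chosen freely.

**Related Work.** The closest work is [12], which builds on $\varepsilon$-bisimulation [4]. It bounds $|F_1(t)-F_2(t)|$ and uses uniform acceleration as the extreme rate change, but gives no converse. Simulation relations [1] and order-preserving couplings [8] likewise compare given models. Comparing distributions by an acceleration factor, as we do, appears for residence times in [11]. Remodeling in order to turn a behavioral relation into a structural one is familiar from exact equivalence of weighted automata [2].

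O'Cinneide [9] characterized the curves of single CTMCs. We use his theorem throughout, and Theorem 6 is a counterpart for pairs. The pattern of approximating first and correcting afterwards occurs in the proof of his theorem in [6]. For approximation by polynomials in $e^{-t}$, see [5].

Quantile couplings, and more generally Strassen's theorem [13], turn inequalities between distributions into couplings. These couplings need not come from a finite chain. Those that come from several rate functions on one finite chain belong to Kulkarni's multivariate phase-type class [7], in which Bladt and Nielsen [3] constructed exponential pairs with prescribed correlation. Theorem 10 gives such couplings for arbitrary phase-type marginals of equal order at zero, with almost optimal bounds on the ratios of the coordinates.

## 2 Preliminaries

**Markov chains.** A CTMC $\mathcal M=(\mathcal D,E)$ consists of a finite discrete-time Markov chain (DTMC) $\mathcal D=(S,P,s_{init},L)$ and exit rates $E\colon S\to\mathbb R_{>0}$. Self-loops are allowed. Every chain has an absorbing goal state $g\ne s_{init}$. It is reachable from $s_{init}$ and is the only state with the goal label.

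**Bisimulation [12].** A reflexive and symmetric relation $R$ is an *$(\varepsilon,\delta)$-bisimulation* if all $(s,s')\in R$ satisfy $L(s)=L(s')$, $|\ln E(s)-\ln E(s')|\le\delta$, and $P(s,B)\le P(s',R(B))+\varepsilon$ for all $B\subseteq S$. We write $\mathcal M_1\sim_{\varepsilon,\delta}\mathcal M_2$ if such a relation on the disjoint union relates the initial states.

**Phase-type densities.** Let $\mathcal X$ be the space of real functions on $[0,\infty)$ that are finite sums $\sum_lp_l(t)e^{-\lambda_lt}$, with nonzero polynomials $p_l$ and distinct *exponents* $\lambda_l\in\mathbb C$ of positive real part. An exponent is *dominant* if all others have strictly larger real part.

A *phase-type density with $n$ phases* is the density of the absorption time of a chain with $n$ transient states, started in some distribution on these states. Let $\mathcal P\subseteq\mathcal X$ be the set of nonnegative multiples of phase-type densities.

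**Theorem 2 ([9], see also [6]).** *A nonzero $h\in\mathcal X$ lies in $\mathcal P$ iff it is positive on $(0,\infty)$ and has a dominant exponent.*

We write $u\simeq v$ if $u/v\to1$, and use two standard facts.

- **(P1)** Let $\alpha,v\ge0$ be vectors, and let the $n\times n$ matrix $\mathbf Q$ have nonnegative off-diagonal entries and only eigenvalues of negative real part. Then $h(t)=\alpha e^{\mathbf Qt}v$ lies in $\mathcal P$ and needs at most $n$ phases. (Put $x=-\mathbf Q^{-1}v$, discard the indices where $x$ vanishes, and conjugate by $\operatorname{diag}(x)$.) In particular, $h+h'/q=\alpha(\mathbf I+\mathbf Q/q)e^{\mathbf Qt}v$ lies in $\mathcal P$ for all large $q$.
- **(P2)** If $h\in\mathcal P$ has dominant exponent $\lambda$, then for $t\to\infty$ we have $h\simeq Ct^le^{-\lambda t}$ with some $C>0$ and $l\in\mathbb N$. Moreover, $h'\simeq-\lambda h$ and $\int_t^\infty h\simeq h(t)/\lambda$.

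**Curves.** A *curve* is the function $F(t)=\Pr^{\mathcal M}(\lozenge^{\le t}g)$ of some CTMC $\mathcal M$. Its density $f=F'$ lies in $\mathcal P\setminus\{0\}$. Its *limit* is $F(\infty)$, and we put $\bar F=F(\infty)-F$. Its *order* $m$ is the multiplicity of its zero at $0$. This is the length of a shortest path to $g$, since
$$F(t)=\frac{t^m}{m!}\sum_{s_0\dots s_m}\ \prod_{l<m}E(s_l)P(s_l,s_{l+1})+O(t^{m+1}),\tag{1}$$
where the sum ranges over the shortest paths from $s_{init}$ to $g$.

## 3 Realizable Pairs of Curves

We first reduce our question to rate changes on one DTMC (Section 3.1) and then answer it (Section 3.2).

### 3.1 Reduction to Rate Changes

**Definition 3.** A pair of curves $(F_1,F_2)$ is *$(\varepsilon,\delta)$-realizable* if there are CTMCs $\mathcal M_1\sim_{\varepsilon,\delta}\mathcal M_2$ with curves $F_1$ and $F_2$.

A positive $\varepsilon$ imposes no restriction, because the exit rates are not bounded.

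**Proposition 4.** *For $\varepsilon>0$, every pair of curves is $(\varepsilon,0)$-realizable.*

*Proof.* Take any two models and give their initial states the same label. Uniformize both with a common rate so large that every state has a self-loop of probability at least $1-\varepsilon$. The curves do not change, and having the same label is an $(\varepsilon,0)$-bisimulation. ∎

The following is the case $\varepsilon=0$ of the product construction in [12, Thm. 12].

**Lemma 5.** *If $\mathcal M_1\sim_{0,\delta}\mathcal M_2$ have $n_1$ and $n_2$ states, then their curves are those of CTMCs $(\mathcal D,E_1)$ and $(\mathcal D,E_2)$ with at most $n_1n_2$ states and $|\ln E_1-\ln E_2|\le\delta$. Conversely, any two CTMCs of this form are $(0,\delta)$-bisimilar.*

*Proof.* By [12, Lem. 3], the successor distributions of related states have a coupling supported on related pairs. These couplings define $\mathcal D$ on the related pairs, and $E_i$ reads the exit rate of the $i$-th coordinate. For the converse, relate the two copies of each state. ∎

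In particular, a pair is $(0,0)$-realizable iff its curves are equal. The case $\varepsilon=0<\delta$ remains.

### 3.2 The Characterization

**Theorem 6.** *Let $\delta>0$ and $c=e^\delta$. Let $F_1,F_2$ be curves, and let $m$ be the order of $F_1$. Then $(F_1,F_2)$ is $(0,\delta)$-realizable iff the following hold for both $(i,j)\in\{(1,2),(2,1)\}$.*

- **(C1)** *The* slack *$A_{ij}(t)=F_j(ct)-F_i(t)$ lies in $\mathcal P$.*
- **(C2)** *If $\bar F_j(ct)\simeq\bar F_i(t)$ for $t\to\infty$, then $\lim_{t\to0}F_j(t)/F_i(t)\le c^{m-2}$.*

By Theorem 2, (C1) says that each slack either vanishes identically, or is positive on $(0,\infty)$ and decays with a dominant exponent. It forces the curves to have the same limit and order. Condition (C2) stems from the unique initial state. If the tails use up the whole tolerance, so does the initial state, and this constrains the curves near $0$.

*Proof sketch.* A variation-of-constants formula writes each slack in the form (P1). This gives (C1), and the term of the initial state gives (C2).

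For sufficiency, we subtract a small common *reserve* from both densities. Near $0$ and near $\infty$, the remaining pair splits into a part accelerated by $c$ and a part decelerated by $c$. Both parts are series formed from the derivatives of the slacks, and (C1) makes them nonnegative. In between, we use the quantile coupling.

Approximating all pieces gives a finite model whose error is small and vanishes to high order at both ends. This error is then removed exactly, by routing part of the reserve through one faster and one slower state. Finally, (C2) allows us to attach a single initial state. The full proof is in Appendix A. ∎

**Example 7.** Positive slacks do not suffice. Let $F_1(t)=1-e^{-t}$ and define $F_2$ by
$$F_2(ct)=F_1(t)+\tau t^2e^{-2t}(2+\cos t).$$
For small $\tau>0$ this is a curve, both slacks are positive on $(0,\infty)$, and (C2) holds. But $A_{12}$ has the exponents $2$ and $2\pm\mathrm i$, so the pair is not $(0,\delta)$-realizable.

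Condition (C2) is not redundant either. The curves with limit $1$ and
$$\bar F_1(t)=\tfrac12(e^{-t}+e^{-2t}),\qquad \bar F_2(t)=\tfrac12(e^{-t/c}+e^{-2t})$$
satisfy (C1) and violate (C2).

## 4 The Optimal Rate Tolerance

We now let $\delta$ vary. The obstructions in Example 7 turn out to matter for only one value of $\delta$.

**Definition 8.** The *time-stretch distance* of two curves is
$$d(F_1,F_2)=\inf\{\delta\ge0\mid F_1(t)\le F_2(e^\delta t)\text{ and }F_2(t)\le F_1(e^\delta t)\text{ for all }t\ge0\}.$$

For curves with equal limits, this is $\sup_u|\ln F_1^{-1}(u)-\ln F_2^{-1}(u)|$. It compares the deadlines that the two systems need to achieve the same probability $u$.

**Lemma 9.** *$d(F_1,F_2)$ is finite iff the curves have the same limit and the same order. If $\ln c>d(F_1,F_2)$, then $A_{ij}\in\mathcal P\setminus\{0\}$ and $\bar F_j(ct)/\bar F_i(t)\to0$ as $t\to\infty$, for both choices of $(i,j)$.*

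Hence Theorem 6 applies to every $\delta>d(F_1,F_2)$. The same holds for any finite number of curves simultaneously.

**Theorem 10.** *Let $F_1,\dots,F_k$ be curves with the same limit and the same order, and let $\eta>0$. There are a finite DTMC $\mathcal D$ and exit rate functions $E_1,\dots,E_k$ such that $(\mathcal D,E_i)$ has curve $F_i$ and*
$$|\ln E_i(s)-\ln E_j(s)|\le d(F_i,F_j)+\eta\qquad\text{for all }i,j,s.$$

*Proof sketch.* The quantile coupling is optimal for all pairs at once, so only the decompositions near $0$ and $\infty$ need a new argument. At each end we rescale time so that the curves have the same leading coefficient or the same dominant exponent. They can then be decomposed using speed ratios arbitrarily close to $1$. ∎

Rate changes can alter neither the probability of eventually reaching $g$ nor the length of a shortest path to $g$. By Theorem 10, no other feature of a curve is preserved by all rate changes of all models.

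**Corollary 11.** *For all curves $F_1,F_2$,*
$$\inf\{\delta\mid(F_1,F_2)\text{ is }(0,\delta)\text{-realizable}\}=d(F_1,F_2).$$

Thus $(0,\delta)$-bisimulation, combined with remodeling, proves every true statement of the form $d(F_1,F_2)<\delta$. Near the optimum, such proofs may have to be large.

**Proposition 12.** *Let $d=d(F_1,F_2)<\infty$. Suppose that, for $c=e^d$, some slack is not identically zero but has a zero of multiplicity $\nu$ at a point $t_0>0$. Then the pair is not $(0,d)$-realizable. Moreover, $(0,d+\eta)$-bisimilar models with $n_1$ and $n_2$ states satisfy $n_1n_2=\Omega(\eta^{-1/\nu})$ as $\eta\to0$.*

This applies to Example 1. There, $-\ln(1-F_2(t))/t$ exceeds $1$ and tends to $1$ at both ends, so its maximum $e^d$ is attained at some $t_0>0$.

Theorem 6 also tells us when one curve can be obtained from another by speeding up states.

**Corollary 13.** *Let $F_1,F_2$ be curves of the same order $m\ge2$. They are the curves of CTMCs $(\mathcal D,E_1)$ and $(\mathcal D,E_2)$ with $E_1\le E_2$ iff $F_2-F_1\in\mathcal P$.*

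## 5 The Effect of Observing Two Time Spans

So far, remodeling had to preserve only the time until the goal is reached. Now consider chains that show a label $a$ for a time $X$, then a label $b$ for a time $Y$, and then enter $g$. A *model* of the law of $(X,Y)$ is any CTMC that behaves in this way. Corollary 11 has no analogue in this setting.

**Proposition 14.** *For every $\eta\in(0,\frac12)$ there are two such CTMCs, with time spans $(X_0,Y_0)$ and $(X_\eta,Y_\eta)$, such that:*

1. *the time spans can be coupled with $|X_0/X_\eta-1|\le2\eta$ and $|Y_0/Y_\eta-1|\le2\eta$ almost surely;*
2. *the two laws have no $(0,\delta)$-bisimilar models for any $\delta$.*

*Proof sketch.* All exit rates are $1$. The first chain follows the label sequence $abbb$ or $aaab$. The second also follows $aabb$, with probability $\eta$. This hardly affects the timing. However, the law of $(X,Y)$ reveals whether some path has at most two $a$-states and at most two $b$-states, and $(0,\delta)$-bisimilar chains agree on this. ∎

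## 6 Conclusion and Future Work

We characterized the pairs of timed reachability curves of $(\varepsilon,\delta)$-bisimilar CTMCs. Up to remodeling, the rate tolerance $\delta$ measures exactly the time stretch between two curves, and a finite family at finite distances can share one embedded chain. With two observed time spans, bisimulation can be strictly more demanding.

We have not proved an upper bound on the size of the models. It is open whether, for fixed curves, Theorem 10 needs only polynomially many states in $1/\eta$. Another question is which pairs are $(\varepsilon,\delta)$-realizable when the exit rates are bounded in advance, which rules out the construction of Proposition 4.

## A Proofs of Section 3

### A.1 Necessity

**Lemma 15.** *Let $E^-\le E^+$ be exit rate functions on a DTMC with $n$ states, with curves $F^-$ and $F^+$. Then $F^+-F^-$ lies in $\mathcal P$ and needs at most $2n$ phases. If $E^-(s_{init})<E^+(s_{init})$, then $\liminf_{t\to\infty}(F^+-F^-)/\bar F^+>0$.*

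*Proof.* Restrict all vectors and matrices to the non-goal states that can reach $g$. Let $\alpha$ be the indicator vector of $s_{init}$, and let $x$ be the vector of probabilities of reaching $g$. Put
$$\mathbf Q^\pm=\operatorname{diag}(E^\pm)(\mathbf P-\mathbf I),\qquad \Theta=\operatorname{diag}(1-E^-/E^+)\ge0,\qquad v=-\mathbf Q^+x\ge0.$$
Then $\bar F^\pm(t)=\alpha e^{\mathbf Q^\pm t}x$ and $\mathbf Q^--\mathbf Q^+=-\Theta\mathbf Q^+$. Integrating the derivative of $u\mapsto\alpha e^{\mathbf Q^-u}e^{\mathbf Q^+(t-u)}x$ gives
$$F^+(t)-F^-(t)=\int_0^t\alpha e^{\mathbf Q^-u}\,\Theta\,e^{\mathbf Q^+(t-u)}v\,du=(\alpha,0)\exp\left(t\begin{pmatrix}\mathbf Q^-&\Theta\\0&\mathbf Q^+\end{pmatrix}\right)\binom0v.$$
The first claim follows from (P1). The entry of $\Theta$ at $s_{init}$ contributes at least
$$\Theta_{s_{init},s_{init}}\int_0^te^{-E^-(s_{init})u}f^+(t-u)\,du.$$
By (P2), $f^+$ is eventually decreasing and comparable to $\bar F^+$. Restricting the integral to $u\le1$ proves the second claim. ∎

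*Proof of Theorem 6, necessity.* Take $\mathcal D,E_1,E_2$ from Lemma 5. Lemma 15 with $E^-=E_i$ and $E^+=cE_j$ gives (C1). The premise of (C2) says that $A_{ij}(t)/\bar F_j(ct)\to0$, so Lemma 15 forces $E_j(s_{init})=E_i(s_{init})/c$. Each of the other $m-1$ rates in a summand of (1) grows by a factor of at most $c$ when we pass from $E_i$ to $E_j$. Hence $\lim_{t\to0}F_j/F_i\le c^{m-2}$. ∎

### A.2 Realizing Tuples of Densities

We treat Theorems 6 and 10 together. In this subsection, a nonnegative initial vector replaces the initial state.

Fix $k\ge2$ and numbers $c_{ij}=c_{ji}>1$ for $i\ne j$. A vector $\kappa\in\mathbb R^k_{>0}$ is *admissible* if $\kappa_i\le c_{ij}\kappa_j$ for all $i\ne j$. For a scalar $q>0$, put
$$(\sigma_qh)(t)=q\,h(qt),\qquad \mathrm{ex}_q(t)=qe^{-qt}.$$
For a vector $\kappa$, put $\sigma_\kappa h=(\sigma_{\kappa_1}h,\dots,\sigma_{\kappa_k}h)$.

Consider a DTMC that reaches $g$ almost surely from every state, a vector $\alpha\ge0$ on its non-goal states, and rate functions $E_1,\dots,E_k$ such that $(E_i(s))_i$ is admissible for every $s$. The $k$ densities of the time to reach $g$, weighted by $\alpha$, form a tuple. Let $\mathcal K$ be the set of all such tuples.

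Disjoint unions show that $\mathcal K$ is closed under sums. For $h\in\mathcal P$ and admissible $\kappa$, it contains $\sigma_\kappa h$, by scaling all rates. It also contains the tuple of convolutions $(h*\mathrm{ex}_{\kappa_i})_i$, by inserting one state before $g$.

The *slacks* of a tuple $\mathbf f$ of integrable functions are
$$A_{ij}(t)=\int_0^{c_{ij}t}f_j-\int_0^tf_i\qquad(i\ne j).$$
If they are all nonnegative, the $f_i$ have equal integrals. For $h\ge0$ and admissible $\kappa$, the slacks of $\sigma_\kappa h$ are nonnegative.

For integers $N\ge1$, we measure errors by
$$w_N(t)=\big(e^{-t}(1-e^{-t})\big)^N,\qquad\|\phi\|_N=\sup_{t>0}\frac{|\phi(t)|+|\phi'(t)|}{w_N(t)}.$$
These norms increase with $N$, and $w_N\in\mathcal P$. If $\phi\in\mathcal X$ is $O(e^{-Nt})$, its Laplace transform has no pole with real part above $-N$. So all its exponents have real part at least $N$, and Theorem 2 yields:

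- **(P3)** Let $h\in\mathcal P\setminus\{0\}$ vanish to order at most $N$ at $0$ and have dominant exponent below $N$. Then $h+\phi\in\mathcal P\setminus\{0\}$ for all $\phi\in\mathcal X$ for which $\sup|\phi|/w_N$ is sufficiently small.

Call a smooth function $u\ge0$ on $[0,\infty)$ *tame* if it has bounded support, or if there is a $\lambda$ with the following property: for every $n$, some $p_n\in\mathcal X$ with dominant exponent $\lambda$ satisfies $|u-p_n|+|u'-p_n'|=O(e^{-nt})$.

**Lemma 16.** *For tame $u$, every $N$ and every $\eta>0$, there is a $p\in\mathcal P$ with $\|p-u\|_N\le\eta$.*

*Proof.* If $u$ has bounded support, put $p_n=0$. Otherwise we may assume $N>\lambda$. Put $M=N+1$, substitute $x=e^{-t}$, and write $u-p_{M+2}=x^My(x)$. Then $y$ is smooth on $(0,1]$, and $y=O(x^2)$ and $y'=O(x)$ near $0$. Thus $y\in C^1[0,1]$.

Taylor expansion at $1$ gives $y=\pi_0+(1-x)^My_1$, with a polynomial $\pi_0$ and $y_1\in C^1[0,1]$. By the Weierstrass theorem, there are polynomials $\pi_1>y_1$ arbitrarily close to $y_1$ in $C^1[0,1]$. Put
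$$p=p_{M+2}+x^M\pi_0(x)+x^M(1-x)^M\pi_1(x).$$
Then $p-u=w_M\cdot(\pi_1-y_1)(e^{-t})$ is positive for $t>0$. Since $w_M$ and $|w_M'|$ are at most $Mw_N$, the norm $\|p-u\|_N$ can be made arbitrarily small.

Finally, $p$ has a dominant exponent. Either all its exponents are real, or we have only added exponents $\ge M>\lambda$ to those of $p_{M+2}$. So $p\in\mathcal P$ by Theorem 2. ∎

A tuple is *decomposable at $0$* (resp. *at $\infty$*) if on some interval $[0,a]$ with $a>0$ (resp. $[b,\infty)$) it equals a finite sum $\sum_l\sigma_{\kappa^l}u_l$ with admissible $\kappa^l$ and tame $u_l$.

**Lemma 17 (approximation).** *Let $\mathbf f\in\mathcal P^k$ have nonnegative slacks and be decomposable at $0$ and at $\infty$. For every $N$ and $\eta>0$, there is a $\mathbf p\in\mathcal K$ with $\|f_i-p_i\|_N\le\eta$ for all $i$.*

*Proof.* **Removing the ends.** Let $\mathbf f=\sum_l\sigma_{\kappa^l}u_l$ on $[0,a]$ and $\mathbf f=\sum_l\sigma_{\mu^l}v_l$ on $[b,\infty)$, where $a<b$. Put $\hat c=\max c_{ij}$. Choose smooth functions $\chi,\psi$ with values in $[0,1]$, with $\chi=1$ near $0$ and $\psi=1$ near $\infty$, such that
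$$\mathbf u=\sum_l\sigma_{\kappa^l}(\chi u_l)\quad\text{and}\quad\mathbf v=\sum_l\sigma_{\mu^l}(\psi v_l)$$
are supported in $[0,a/\hat c]$ and $[\hat cb,\infty)$, respectively.

The components of $\mathbf z=\mathbf f-\mathbf u-\mathbf v$ are smooth, have compact support in $(0,\infty)$, and have a common integral $\zeta$. Both $\mathbf z$ and its slacks are nonnegative at every $t$:

- For $t\le a/\hat c$, they depend only on $\mathbf z$ on $[0,a]$, where $\mathbf z=\sum_l\sigma_{\kappa^l}((1-\chi)u_l)$.
- For $t\ge b$, the slacks equal $\int_t^\infty z_i-\int_{c_{ij}t}^\infty z_j$, and $\mathbf z=\sum_l\sigma_{\mu^l}((1-\psi)v_l)$ on $[b,\infty)$.
- For all other $t$, the tuples $\mathbf u,\mathbf v$ and their slacks vanish at $t$.

**The middle part.** If $\zeta=0$, then $\mathbf z=0$. Otherwise let
$$x_i(\xi)=\min\Big\{t\ \Big|\ \int_0^tz_i\ge\xi\Big\}\qquad(0<\xi\le\zeta).$$
Nonnegative slacks give $x_j\le c_{ij}x_i$, so $\kappa(\xi)=(1/x_i(\xi))_i$ is admissible. For a smooth probability density $\rho$ supported near $1$,
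$$\int_0^\zeta(\sigma_{1/x_i(\xi)}\rho)(t)\,d\xi=\int_0^\infty z_i(x)\rho(t/x)\frac{dx}x=\int_0^\infty\rho(y)z_i(t/y)\frac{dy}y.$$
The right side tends to $z_i$ in $C^1$ as the support of $\rho$ shrinks to $\{1\}$.

For fixed $\rho$, the Riemann sums $\frac\zeta n\sum_{l=1}^n\sigma_{\kappa(l\zeta/n)}\rho$ converge to the left side in $C^1$. Indeed, each $x_i$ is monotone with values in a compact subset of $(0,\infty)$, on which $x\mapsto\sigma_{1/x}\rho$ is Lipschitz into $C^1$. All supports stay in one compact subset of $(0,\infty)$, so both limits also hold in $\|\cdot\|_N$.

**Passing to $\mathcal P$.** We have approximated $\mathbf f$ by finite sums of tuples $\sigma_\kappa u$ with admissible $\kappa$ and tame $u$. For $q>0$ and $M\ge\max(N,N/q)$, the quotient $w_M(qt)/w_N(t)$ is bounded, so $\|\sigma_q\phi\|_N\le C\|\phi\|_M$ with $C$ independent of $\phi$. Lemma 16 therefore lets us replace each $u$ by an element of $\mathcal P$, with arbitrarily small additional error. ∎

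**Lemma 18 (correction).** *Let $r=\tau w_K$ with $\tau>0$, and let $N=K+2$. There is an $\eta>0$ such that $(r+\phi_i)_i\in\mathcal K$ whenever $\phi_1,\dots,\phi_k\in\mathcal X$ have equal integrals and satisfy $\|\phi_i\|_N\le\eta$.*

*Proof.* Let $c=\min c_{ij}$. The constants below do not depend on $\eta$ or the $\phi_i$. For $j\ge2$, put
$$\Phi_j(t)=\int_0^t(\phi_j-\phi_1)=-\int_t^\infty(\phi_j-\phi_1),\qquad h_j=\frac{\Phi_j''+(c+1)N\Phi_j'+cN^2\Phi_j}{(c-1)N}.$$
The two expressions for $\Phi_j$ show that $h_j\in\mathcal X$ and $|h_j|\le C\eta w_N$. We have $\Phi_j(0)=\Phi_j'(0)=0$, and the Laplace transform of $\mathrm{ex}_{cN}-\mathrm{ex}_N$ is $\frac{(c-1)Nz}{(z+N)(z+cN)}$. Comparing transforms gives
$$h_j*(\mathrm{ex}_{cN}-\mathrm{ex}_N)=\phi_j-\phi_1.\tag{2}$$

Let $h_j^-=C\eta w_{K+1}$ and $h_j^+=h_j^-+h_j$. Both are positive on $(0,\infty)$ and have dominant exponent $K+1$, so both lie in $\mathcal P$. Let $\mathbf y^j$ be the tuple whose $j$-th component is $h_j^+*\mathrm{ex}_{cN}+h_j^-*\mathrm{ex}_N$ and whose other components all equal
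$$y_j=h_j^+*\mathrm{ex}_N+h_j^-*\mathrm{ex}_{cN}.$$
Every vector with entries in $\{N,cN\}$ is admissible, so $\mathbf y^j\in\mathcal K$. By (2), all components of $(r+\phi_i)_i-\sum_j\mathbf y^j$ are equal to
$$h=r+\phi_1-\sum_{j\ge2}y_j.$$

For $q>K+1$ we have $w_{K+1}*\mathrm{ex}_q\le\frac q{q-K-1}w_{K+1}$. Hence $|h-r|\le C'\eta w_{K+1}$, and (P3) gives $h\in\mathcal P$ for small $\eta$. Therefore $(r+\phi_i)_i=(h,\dots,h)+\sum_j\mathbf y^j\in\mathcal K$. ∎

**Proposition 19.** *A tuple $\mathbf f\in(\mathcal P\setminus\{0\})^k$ lies in $\mathcal K$ in each of the following cases.*

1. *$k=2$, and both slacks lie in $\mathcal P$.*
2. *For some $1<\gamma<\min c_{ij}$, all slacks formed with $c_{ij}/\gamma$ in place of $c_{ij}$ lie in $\mathcal P\setminus\{0\}$.*

*Proof.* In case 1, write $c=c_{12}$. If $A_{ij}=0$, then $f_i=\sigma_cf_j$ and we are done. So assume that the slacks are nonzero.

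Subtract $r=\tau w_K$ from every $f_i$. This changes a slack with factor $c'>1$ by $\int_t^{c't}r$, which lies in $\mathcal X$ and is $O(\tau w_K)$. By (P3), the hypotheses remain true if $K$ is large and $\tau$ is then chosen small.

It suffices to show that the new tuple is decomposable at both ends. Lemma 17 then writes it as $\mathbf p+(\phi_i)_i$ with $\mathbf p\in\mathcal K$ and errors as in Lemma 18. So the original tuple $\mathbf p+(r+\phi_i)_i$ lies in $\mathcal K$. From now on, $\mathbf f$ denotes the new tuple.

At $\infty$ we use series $\sum_{n\ge0}\mathbf B^n\sigma_{q^n}\mathbf h$, where $q>1$, $\mathbf B$ is a constant matrix, and the entries of $\mathbf h$ are eventually positive elements of $\mathcal X$ with a common dominant exponent $\lambda$. Such a series converges on $[1,\infty)$ with all derivatives. Its remainder after $n$ terms is $O(e^{-q^n\lambda t/2})$, and so is the derivative of this remainder. All terms with $n\ge1$ have exponents of real part above $\lambda$. Each entry of the sum is therefore asymptotic to the corresponding entry of $\mathbf h$, and it agrees with a tame function near $\infty$.

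**Case 1.** For $\{i,j\}=\{1,2\}$, let $a_i=A_{ij}'=\sigma_cf_j-f_i$. Then $a_i+\sigma_ca_j=\sigma_{c^2}f_i-f_i$. By telescoping, each of
$$u_i=\sum_{n\ge1}\sigma_{c^{-2n}}a_i\quad(\text{near }0),\qquad u_i=-\sum_{n\ge0}\sigma_{c^{2n}}a_i\quad(\text{near }\infty)$$
satisfies $f_i=u_i+\sigma_cu_j$. This says $\mathbf f=\sigma_{(1,c)}u_1+\sigma_{(c,1)}u_2$.

The first series converges uniformly with all derivatives. It is nonnegative near $0$, because $A_{ij}$ is analytic, vanishes at $0$ and is positive afterwards. So it agrees with a tame function near $0$. The second series has the form discussed above, since $-a_i$ is eventually positive by (P2).

**Case 2.** Let $\mathbf J$ be the all-ones matrix. At either end, we choose a vector $\theta>0$ with $\theta_i\le(c_{ij}/\gamma)\theta_j$, put $h_i=\sigma_{1/\theta_i}f_i$, and solve
$$h_i=u_i+\sum_{l\ne i}\sigma_\gamma u_l\qquad(1\le i\le k).\tag{3}$$
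Then $\mathbf f=\sum_l\sigma_{\kappa^l}u_l$, where $\kappa^l_l=\theta_l$ and $\kappa^l_i=\gamma\theta_i$ for $i\ne l$. These vectors are admissible.

At $0$, the nonnegative slacks imply $\int_0^tf_i\simeq(\theta_it)^m$ with a common $m$ and a suitable $\theta$. On the Taylor coefficients of $t^n$, system (3) has the matrix $\mathbf I+\gamma^{n+1}(\mathbf J-\mathbf I)$. This matrix is symmetric, with eigenvalues $1-\gamma^{n+1}$ and $1+(k-1)\gamma^{n+1}$. Its inverse is therefore bounded uniformly in $n$, so (3) has a solution by entire functions. The first nonzero coefficient vector of $(h_i)_i$ is $(m,\dots,m)$, an eigenvector for the positive eigenvalue. Hence all $u_i$ are positive for small $t>0$.

At $\infty$, let $\theta_i$ be the dominant exponent of $f_i$. The nonnegative slacks and (P2) again give the required inequalities. All $h_i$ have dominant exponent $1$, and $\sum_{n\ge0}(\mathbf I-\mathbf J)^n\sigma_{\gamma^n}\mathbf h$ solves (3). ∎

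### A.3 Attaching the Initial State

Given curves $F_i$ and numbers $\theta_i,q>0$, put
$$\tilde F_i=F_i+\frac{f_i}{q\theta_i},\qquad \tilde f_i=\tilde F_i'.$$
By (P1) and (P2), $\tilde f_i\in\mathcal P\setminus\{0\}$ for large $q$. Laplace transforms show that
$$f_i=\tilde F_i(0)\,\mathrm{ex}_{q\theta_i}+\mathrm{ex}_{q\theta_i}*\tilde f_i.\tag{4}$$

Suppose that $\theta$ is admissible, that all $\tilde F_i(0)$ equal some $p$, and that $(\tilde f_i)_i\in\mathcal K$ with initial vector $\alpha$. The entries of $\alpha$ sum to $F_1(\infty)-p$. Add an initial state with exit rates $q\theta_i$. Let it move to $g$ with probability $p$, to the other old states according to $\alpha$, and to an absorbing fail state with probability $1-F_1(\infty)$. By (4), the resulting CTMCs have the curves $F_i$. They share one DTMC and have admissible rates. We call this construction *rooting*.

**Lemma 20.** *Let $F_i,F_j$ be curves of order $m$, let $c>1$, and suppose that $A(t)=F_j(ct)-F_i(t)$ lies in $\mathcal P$. Put $\beta=\lim_{t\to0}F_j/F_i$, and assume one of the following.*

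- *(a) $\theta_j/\theta_i=1/c$.*
- *(b) $1/c<\theta_j/\theta_i\le c^{m-1}\beta$, and $\bar F_j(ct)\not\simeq\bar F_i(t)$ for $t\to\infty$.*

*Then $\tilde A(t)=\tilde F_j(ct)-\tilde F_i(t)$ lies in $\mathcal P$ for all large $q$. In case (b) it is nonzero.*

*Proof.* We have $\tilde A=A+\phi/q$ with $\phi(t)=f_j(ct)/\theta_j-f_i(t)/\theta_i$. In case (a), $\phi=A'/\theta_i$, and (P1) applies.

In case (b), $c^m\beta>1$, so $A$ has a zero of multiplicity exactly $m$ at $0$. The coefficient of $t^{m-1}$ in $\phi$ is nonnegative, and the lower ones vanish. Hence $\phi\ge-CA$ near $0$.

By (P2) and $A\ge0$, the quotient $\bar F_j(ct)/\bar F_i(t)$ has a limit in $[0,1]$, which by assumption is below $1$. Thus $A(t)=\bar F_i(t)-\bar F_j(ct)$ is comparable to $\bar F_i(t)$ near $\infty$, and $\phi=O(A)$ there. Since $A>0$ in between, $\tilde A\ge A/2$ for large $q$.

Let $\lambda$ be the dominant exponent of $f_i$. The dominant exponent of $\sigma_cf_j$ is at least $\lambda$, so every exponent of $\tilde A$ equals $\lambda$ or has larger real part. Since $\tilde A\ge A/2$, the exponent $\lambda$ occurs. Theorem 2 applies. ∎

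*Proof of Theorem 6, sufficiency.* By (C1), both curves have order $m$. We choose an admissible $\theta$ such that Lemma 20 applies to both $(1,2)$ and $(2,1)$.

Suppose first that the premise of (C2) holds for $(i,j)$. Comparing dominant exponents shows that it fails for $(j,i)$. Take $\theta_i=c$ and $\theta_j=1$. Then (a) holds for $(i,j)$, and the conclusion of (C2) gives (b) for $(j,i)$.

Otherwise, define $\theta$ by $F_i(t)\simeq(\theta_it)^m$ for $t\to0$. By (C1), $\theta_j/\theta_i\ge1/c$. Equality gives (a). Strict inequality gives (b), since $\beta=(\theta_j/\theta_i)^m$.

So for large $q$, both functions $\tilde F_j(ct)-\tilde F_i(t)$ lie in $\mathcal P$. Evaluating them at $0$ shows $\tilde F_1(0)=\tilde F_2(0)$. They are therefore the slacks of $(\tilde f_1,\tilde f_2)$, and this pair lies in $\mathcal K$ by Proposition 19(1). Rooting and Lemma 5 finish the proof. ∎

## B Proofs of Section 4

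*Proof of Lemma 9.* The inequalities in Definition 8 force equal limits and equal orders. Conversely, suppose that these agree, and let $\lambda_i$ be the dominant exponent of $f_i$. The quotient $F_1^{-1}/F_2^{-1}$ is continuous and positive on $(0,F_1(\infty))$. It has a positive finite limit at $0$ by (1), and it tends to $\lambda_2/\lambda_1$ at the other end by (P2). So $d=d(F_1,F_2)$ is finite.

By continuity, the inequalities of Definition 8 hold for $\delta=d$. Let $c>e^d$. Then $A_{ij}(t)\ge F_j(ct)-F_j(e^dt)>0$ for $t>0$. Moreover, $\bar F_i(t)\ge\bar F_j(e^dt)$ gives $\lambda_i\le e^d\lambda_j<c\lambda_j$. Hence $\bar F_j(ct)/\bar F_i(t)\to0$, and $\lambda_i$ is dominant in $A_{ij}$. Theorem 2 applies. ∎

*Proof of Theorem 10.* We may assume $k\ge2$. Put $d_{ij}=d(F_i,F_j)$, $c_{ij}=e^{d_{ij}+\eta}$ and $\gamma=e^{\eta/2}$. Define $\theta$ by $F_i(t)\simeq(\theta_it)^m$ for $t\to0$. Then $\theta_i\le e^{d_{ij}}\theta_j$, so $\theta$ is admissible.

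By Lemma 9, case (b) of Lemma 20 applies to every pair $i\ne j$ with the factor $c_{ij}/\gamma$. Take $q$ large enough for all pairs. Evaluating at $0$ shows that all $\tilde F_i(0)$ agree. So $(\tilde f_i)_i$ satisfies the hypothesis of Proposition 19(2), and rooting gives the required chains. ∎

Corollary 11 follows from Lemmas 5 and 15, which give $\delta\ge d$ for realizable pairs, together with Lemma 9 and Theorem 10.

*Proof of Proposition 12.* The curves differ, so $d>0$. Condition (C1) fails for $\delta=d$, by Theorem 2.

Let $A_\eta(t)=F_j(e^{d+\eta}t)-F_i(t)$, where $A_0$ is the slack in question. For small $\eta,u>0$,
$$0<A_\eta(t_0)\le C\eta,\qquad A_\eta(t_0+u)\ge A_0(t_0+u)\ge C'u^\nu,$$
with constants $C,C'>0$. By Lemmas 5 and 15, $A_\eta$ needs at most $2n_1n_2$ phases.

The steepest increase theorem [10, 14] states that $h(t)/t^{n-1}$ is nonincreasing for every phase-type density $h$ with $n$ phases. For $u=(2C\eta/C')^{1/\nu}$, it gives
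$$2\le\frac{A_\eta(t_0+u)}{A_\eta(t_0)}\le(1+u/t_0)^{2n_1n_2}.$$
Hence $n_1n_2\ge t_0\ln2/(2u)=\Omega(\eta^{-1/\nu})$. ∎

*Proof of Corollary 13.* Necessity is Lemma 15. Conversely, $F_2-F_1\in\mathcal P$ implies equal limits, so $d(F_1,F_2)<\infty$. Apply Theorem 6 with a large $c$ to the curves $F_1(ct)$ and $F_2(t)$.

The first slack is $F_2(ct)-F_1(ct)\in\mathcal P$. For it, the conclusion of (C2) reads $\lim_{t\to0}F_2/F_1\le c^{2m-2}$, which holds for large $c$ because $m\ge2$. The second slack is $F_1(c^2t)-F_2(t)$. By Lemma 9 it lies in $\mathcal P$, and the premise of (C2) fails.

We obtain rate functions $E_1'\le cE_2$ on a common DTMC. Put $E_1=E_1'/c$. ∎

## C Proofs of Section 5

*Proof of Proposition 14.* For $0\le\eta<\frac12$, let $\mathcal M_\eta$ have all exit rates equal to $1$. From its initial state it branches into three paths to $g$. Their label sequences, including the initial state, are $abbb$, $aabb$ and $aaab$, with probabilities $\frac{1-\eta}2$, $\eta$ and $\frac{1-\eta}2$. The density of $(X_\eta,Y_\eta)$ is
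$$e^{-x-y}\Big(\tfrac{1-\eta}4(x^2+y^2)+\eta xy\Big).\tag{5}$$

**Item 1.** The sum $X_\eta+Y_\eta$ is Erlang distributed with four phases of rate $1$. It is independent of $U_\eta=X_\eta/(X_\eta+Y_\eta)$, which has density
$$\varphi_\eta(u)=\tfrac32(1-\eta)\big(u^2+(1-u)^2\big)+6\eta u(1-u).$$
We have $\varphi_0\ge\frac34$ and $|\varphi_\eta-\varphi_0|\le\frac32\eta$. The two distribution functions therefore differ at $u$ by at most $\frac32\eta\min(u,1-u)$. So the quantile coupling satisfies
$$|U_0-U_\eta|\le2\eta\min(U_\eta,1-U_\eta).$$
Using the same value of $X+Y$ in both chains proves the claim.

**Item 2.** Take any model of (5), restrict it to its reachable states, and split its generator into blocks by label. With $\alpha$ the indicator vector of the initial state, the density of $(X,Y)$ is
$$\alpha e^{\mathbf Q_{aa}x}\mathbf Q_{ab}e^{\mathbf Q_{bb}y}\mathbf Q_{bg}.$$
Let $q$ exceed all exit rates, multiply by $e^{q(x+y)}$, and compare the coefficient of $xy$ with that obtained from (5):
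$$\alpha(\mathbf Q_{aa}+q\mathbf I)\,\mathbf Q_{ab}\,(\mathbf Q_{bb}+q\mathbf I)\,\mathbf Q_{bg}=\eta.$$
All factors are nonnegative, and the two bracketed matrices have positive diagonals. So the left side is positive iff some path to $g$ has a label sequence $a^kb^l$ with $k,l\le2$.

For $\eta>0$, every model thus has such a path, and for $\eta=0$, no model has one. By the coupling in Lemma 5, $(0,\delta)$-bisimilar chains have the same distribution of label sequences. Hence no model of one law is $(0,\delta)$-bisimilar to a model of the other. ∎
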